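# The Value of Fiat Money with Limited Commitment and Brownian Income Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study unbacked money in a continuous-time exchange economy with finitely many agents, one perishable good, bounded positive incomes, complete contingent claims, and no enforceable unsecured debt. If relative incomes fluctuate on the Brownian scale, the value of money exceeds a positive constant at all dates in every equilibrium. There is thus neither a nonmonetary equilibrium nor a speculative hyperinflation. If, in addition, relative risk aversion is at most two or incomes move sufficiently slowly, there is exactly one equilibrium. The results require no taxes, backing, or transactions constraint, and autarky utility is finite. The proofs represent equilibria by increasing Pareto weights and show that a low value of money would make these weights explode in finite time.

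JEL Classification: C62, D53, D86, E31, E40

Keywords: limited commitment, fiat money, Hahn problem, price level determinacy, duality, continuous time

## 1 Introduction

Models of fiat money rarely determine its value. If everyone expects money to be worthless, it is worthless (Hahn (1965)). Between this outcome and the monetary steady state there is typically a continuum of equilibria in which money gradually loses its value (Gale (1973), Wallace (1980)). The same problem affects rational bubbles and self-enforcing debt (Hellwig and Lorenzoni (2009)). The usual remedies give money some real backing, or assume that life without it is infinitely bad.

This paper shows that the indeterminacy can disappear without either remedy. Our starting point is an observation of Miao and Zhang (2015). In their Brownian examples of two-sided limited commitment, the free-boundary equations have a degenerate solution that corresponds to autarky. They discard it because the ratio of two increasing Pareto weights cannot follow a diffusion. We show that a quantitative form of this obstruction restricts every competitive equilibrium.

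We consider finitely many infinitely lived agents with bounded positive incomes of a perishable good. They trade money and a complete set of contingent claims. They cannot commit to repay, so their financial wealth must stay nonnegative. Incomes fluctuate on the Brownian scale: over a short time $h$ they move by order $\sqrt h$, and so does some ratio of autarky marginal utilities. Equilibria may be nonstationary and may involve jumps or sunspots.

Our first main result is that the real value of money is bounded below by a positive constant in every equilibrium. It holds for every discount rate, for all smooth strictly concave Inada utilities, and for arbitrarily small volatility. Brownian risk creates such a strong demand for a small buffer of wealth that, when real balances $P$ are low, their equilibrium rate of return is of order $-P^{-1/3}$. A hyperinflation therefore cannot fade out gradually. It must end at a finite date, and after that date no prices clear markets.

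Our second main result is that an equilibrium exists and is unique under either of two further conditions. One is that relative risk aversion is at most two. The other is that incomes move sufficiently slowly, with no bound on risk aversion. The price level is then determined by fundamentals.

Both results use the standard requirement that state prices be positive and finite at every date. To show what this requirement does, we also study the economy sampled at intervals $\Delta$. That economy has a nonmonetary equilibrium. However, if money is ever worth less than our lower bound, then with probability at least $1/4$ its value is at most of order $\exp(-k/\sqrt\Delta)$ two units of time later.

**Related Literature** Valued money with infinitely lived agents goes back to Bewley (1980), and to Scheinkman and Weiss (1986) in continuous time. Our market structure is that of Chien and Lustig (2010) and of the unbacked-debt economy of Hellwig and Lorenzoni (2009). Bloise and Citanna (2019) give conditions under which bubbles can exist. We ask when money must have value, and whether that value is unique.

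Brock and Scheinkman (1980) exclude hyperinflations by boundary conditions under which, for example, the old have no endowment and utility is unbounded below. Obstfeld and Rogoff (1983) question conditions of this kind and propose fractional backing. Wilson (1981) and Hirano and Toda (2025) prove that bubbles are necessary when dividend growth lies between the autarky interest rate and the growth rate of the economy. Their argument needs dividends, whereas ours applies when dividends are zero. Kehoe, Levine, Mas-Colell, and Woodford (1991) use gross substitutability to obtain uniqueness of the monetary steady state, which coexists with a nonmonetary one.

Cumulative multipliers come from Marcet and Marimon (2019) and, for borrowing constraints, from He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998). Detemple and Serrat (2003) use them in a continuous-time equilibrium. Comparing two equilibria through a monotonicity inequality follows Lasry and Lions (2007), and one step of our existence proof is the contraction argument of Lions and Stampacchia (1967). Risk aversion of two also appears as a uniqueness bound in static two-good economies; see Loi and Matta (2021) and the survey by Toda and Walsh (2024).

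## 2 The Value of Money

Fix a filtration $\{\mathcal F_t\}_{t\ge0}$ satisfying the usual conditions, with $\mathcal F_0$ trivial. Write $E_t$ and $\Pr_t$ for conditional expectation and probability. There are $N\ge2$ agents. Their incomes form an adapted càdlàg process $Y$ with values in $[\underline y,\bar y]^N$, where $\underline y>0$. Agent $i$ ranks nonnegative progressive consumption plans by

$$U_i(C)=E\int_0^\infty e^{-\rho t}u_i(C_t)\,dt,\qquad \rho>0,$$

with $U_i(C)=-\infty$ if the negative part is not integrable.

**Assumption 1** *Each $u_i$ is twice continuously differentiable on $(0,\infty)$, with $u_i'>0$, $u_i''<0$, $u_i'(0+)=\infty$ and $u_i'(\infty)=0$.*

Let $\eta_t=\ln\big(u_1'(Y^1_t)/u_2'(Y^2_t)\big)$.

**Assumption 2** *There are $\nu,\kappa>0$ such that, for every $t\ge0$:*

*(i) $E_t|Y_\tau-Y_t|^2\le\nu E_t[\tau-t]$ for every bounded stopping time $\tau\ge t$;*

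*(ii) $\Pr_t\big(|\eta_{t+h}-b|\ge\kappa\sqrt h\big)\ge\kappa$ for every $h\in(0,1]$ and every $\mathcal F_t$-measurable $b$.*

For example, let the incomes be independent Brownian motions with volatility $\sigma>0$, reflected at $\underline y$ and $\bar y$. Itô's formula gives (i) with $\nu=N\sigma^2$, since reflection reduces $|Y_s-Y_t|^2$. Given $\mathcal F_t$ and $Y^2_{t+h}$, the variable $Y^1_{t+h}$ has a density bounded by a constant times $h^{-1/2}$. The event in (ii) fails only on an interval of length $O(\kappa\sqrt h)$, so (ii) holds for small $\kappa$.

There is one outside asset in unit supply, of which agent $i$ initially owns the share $m_i\ge0$. It pays an adapted càdlàg dividend $D_t\in[0,\bar D]$. **The case of interest is fiat money, $D\equiv0$.** We allow dividends because they are useful in proofs and in comparisons with earlier work.

An agent who defaults loses only his financial assets, so enforceable portfolios are those with nonnegative value. A *state-price density* is a strictly positive adapted càdlàg process $Q$. A plan $C$ is *affordable* for agent $i$ from wealth $a\ge0$ if there is a càdlàg process $A\ge0$ with $A_0=a$ such that

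$$A_t+\int_0^tQ_s(C_s-Y^i_s)\,ds\quad\text{is a local martingale.}\tag{1}$$

Here $A_t/Q_t$ is real financial wealth, and the local martingale is the gain from trading.

An *equilibrium* consists of a state-price density $Q$, an asset price $P\ge0$, and plans $C^i$ with wealth processes $A^i$. Each $C^i$ must be optimal among the plans affordable from $A_0^i=m_iQ_0P_0$, and markets must clear:

$$\sum_iC^i_t=\sum_iY^i_t+D_t,\qquad \sum_iA^i_t=Q_tP_t\equiv M_t .$$

The definition allows $P\equiv0$. We identify equilibria that differ only by a constant rescaling of $(Q,A)$ or by consumption on a null set.

### 2.1 Duality

For weights $x\in\mathbb R^N_{++}$, incomes $y$ and dividend $d$, the *sharing rule* $c(x,y,d)$ and the shadow price $q(x,y,d)$ are the unique solution of

$$x_iu_i'(c_i)=q\ \text{ for all }i,\qquad \sum_ic_i=\sum_iy_i+d.\tag{2}$$

Write $z=c-y$ for net trades. Given a process $X$, put $C_t=c(X_t,Y_t,D_t)$, $z_t=C_t-Y_t$, and

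$$v^i_t=E_t\int_t^\infty e^{-\rho(s-t)}u_i'(C^i_s)z^i_s\,ds.\tag{3}$$

A *weight system* is an adapted process $X$ with positive, finite, nondecreasing, right-continuous coordinates such that the integrand in (3) is absolutely integrable and the càdlàg version of $v$ satisfies

$$v^i\ge0,\qquad \int_{(0,\infty)}v^i_t\,dX^i_t=0\qquad\text{for all }i.\tag{4}$$

It generates prices and wealth by

$$Q_t=e^{-\rho t}q(X_t,Y_t,D_t),\qquad A^i_t=e^{-\rho t}X^i_tv^i_t,\qquad M=\sum_iA^i,\qquad P=M/Q.\tag{5}$$

**Proposition 1** *(duality) Under Assumption 1, the equilibria are exactly the objects generated by weight systems with $A^i_0=m_iM_0$ for all $i$.*

By (4), an agent's weight rises only when his wealth is zero. All proofs are in Appendix A.

### 2.2 Autarky

**Proposition 2** *Under Assumption 1 and $D\equiv0$, an equilibrium with $P\equiv0$ exists if and only if every ratio $u_i'(Y^i)/u_j'(Y^j)$ has finite variation on bounded intervals.*

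The condition is automatic in discrete time and with Poisson shocks. It fails under Brownian risk. This alone does not exclude equilibria in which $P_t$ is always positive but tends to zero.

### 2.3 Heuristic Derivation of the Lower Bound

The following calculation is not used in the proofs. Over a time $h$, relative incomes move by about $\sqrt h$. Smoothing this movement takes wealth of about $h\sqrt h$. With aggregate wealth $P$, some agent therefore runs out of money within a time $h\approx P^{2/3}$, and his weight rises by a proportion $\sqrt h$.

The weights, and with them $Q$, thus grow at the rate $h^{-1/2}\approx P^{-1/3}$. Since $QP$ is a local martingale, $P$ has a drift of order $-P^{2/3}$. Solutions of $\dot P=-P^{2/3}$ reach zero in finite time, and at that time the weights are infinite.

### 2.4 The Lower Bound

**Theorem 1** *(money is always valued) Under Assumptions 1 and 2, there is $p>0$ such that, in every equilibrium, almost surely*

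$$P_t\ge p\quad\text{for all }t\ge0 .$$

*The constant depends only on $(u_i)$, $\rho$, $N$, $\underline y$, $\bar y$, $\bar D$, $\nu$ and $\kappa$. In particular, the bound holds when $D\equiv0$.*

The proof must allow $P$ to have arbitrary martingale fluctuations. We therefore follow the weights on the event that $M$ never exceeds twice its current value, which has probability at least $1/2$.

**Corollary 1** *Under Assumptions 1 and 2, suppose that $\int_0^\infty D_t\,dt\le\bar d$ for a constant $\bar d$. Then every equilibrium has a bubble:*

$$E\int_0^\infty Q_tD_t\,dt\le\big(1-e^{-\bar d/p}\big)Q_0P_0 .$$

The corollary combines Theorem 1 with the dividend-yield argument of Montrucchio (2004). It places no lower bound on dividend growth.

## 3 Existence and Uniqueness

### 3.1 Determinacy

**Theorem 2** *(determinacy) Let Assumptions 1 and 2 hold. There is exactly one equilibrium if either*

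*(a) $-cu_i''(c)/u_i'(c)\le2$ for all $i$ and all $c>0$; or*

*(b) $\nu\le\nu_0$ and $\bar D\le\nu_0$, where $\nu_0>0$ depends only on $(u_i)$, $\rho$, $N$, $\underline y$ and $\bar y$.*

For fiat money in the reflected Brownian example, (b) says only that $\sigma$ is small.

The proof uses the square roots of the weights. In these variables the equilibrium conditions form a monotone variational inequality. Monotonicity controls relative weights, but not their common scale, which is the direction in which a hyperinflation moves. Theorem 1 supplies the missing control. The resulting stability estimate yields both uniqueness and existence.

Uniqueness excludes sunspots. Suppose that $(Y,D)$ is adapted to a smaller filtration, satisfying the usual conditions, whose martingales remain martingales in $\{\mathcal F_t\}$. Assumption 2 passes to the smaller filtration by conditioning. The equilibrium weight system constructed there is also a weight system in $\{\mathcal F_t\}$, so it generates the unique equilibrium.

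### 3.2 Self-Enforcing Debt

Suppose that there is no outside asset and that agents start with zero wealth. Agent $i$ may hold real wealth $W^i\ge-L^i$, where $L^i\ge0$. Hellwig and Lorenzoni (2009) show in discrete time that, if defaulters can still save, the limits that just deter default are those that can be rolled over exactly. We take the continuous-time form of this condition as a definition: each $QL^i$ is a local martingale.

The substitution $A^i=Q(W^i+L^i)$ turns a debt equilibrium into a fiat money equilibrium with $P=\sum_iL^i$, and conversely. Under Assumptions 1 and 2, Theorem 1 gives $\sum_iL^i_t\ge p$ at all dates. Credit can therefore neither vanish nor fade away. Under the conditions of Theorem 2, the initial shares of total debt capacity determine the allocation uniquely.

### 3.3 An Example

To illustrate magnitudes, we use the environment of Miao and Zhang (2015, Example III). Its incomes are unbounded and its utility is exponential, so our theorems do not cover it. We only exhibit a solution of (2)–(5).

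Let $N=2$, $D\equiv0$, $u_i(c)=-e^{-\gamma c}$ and $Y^1=-Y^2=\sigma B$ for a Brownian motion $B$. Assume $\beta\equiv\sqrt{2\rho}/(\gamma\sigma)>1$. Then $q=\gamma\sqrt{X^1X^2}$. Let the weights regulate

$$\zeta=\gamma z^1=\tfrac12\ln(X^1/X^2)-\gamma\sigma B$$

within $[-a,a]$, and let the agents' real wealth be $w(\zeta)$ and $w(-\zeta)$. By Itô's formula, (1) and the complementary slackness condition hold if

$$\tfrac12\gamma^2\sigma^2w''-\rho w+\zeta/\gamma=0,\qquad w(-a)=w'(-a)=0,\qquad w(a)=w'(a).$$

The solution with $a>0$ is

$$w(\zeta)=\frac{\zeta+a\cosh\beta(\zeta+a)-\beta^{-1}\sinh\beta(\zeta+a)}{\rho\gamma},\qquad \beta\tanh\beta a=1 .$$

This function is increasing on $[-a,a]$, hence nonnegative. The condition $\beta>1$ gives the transversality needed for (3). The value of money is

$$P_t=\frac{2(a-\beta^{-2})\cosh\beta a}{\rho\gamma}\cosh\beta\zeta_t\ \sim\ \frac{\gamma^3\sigma^4}{6\rho^3}\quad\text{as }\sigma\downarrow0 .$$

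It is bounded away from zero for each $\sigma>0$, but it is small when risk is small.

### 3.4 What Becomes of the Discrete-Time Equilibria?

Define the *sampled economy* by replacing $Y_t$ and $\mathcal F_t$ with $Y_{\Delta\lfloor t/\Delta\rfloor}$ and $\mathcal F_{\Delta\lfloor t/\Delta\rfloor}$, and taking $D$ adapted to the new filtration. When $D\equiv0$, it has a nonmonetary equilibrium by Proposition 2.

**Proposition 3** *Let the original economy satisfy Assumptions 1 and 2. The constant $p$ of Theorem 1 and constants $k,K>0$ can be chosen so that the following holds for all small $\Delta$. In every equilibrium of the sampled economy and at every sampling date $t$,*

$$\Pr\nolimits_t\big(P_{t+2}\le Ke^{-k/\sqrt\Delta}\big)\ge\tfrac14\quad\text{on }\{P_t<p\}.$$

*Moreover, if $D\ge Ke^{-k/\sqrt\Delta}$ throughout $[t+2,t+3]$, then $P_t\ge p$.*

Thus the low-value equilibria rely on the prospect of an almost complete collapse within a fixed time. As $\Delta\downarrow0$, the amount of backing that eliminates them vanishes faster than any power of $\Delta$.

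## 4 Conclusion

With limited commitment, complete contingent claims and bounded Brownian incomes, the value of unbacked money is bounded away from zero in every equilibrium. It is unique if risk aversion is at most two or incomes move slowly enough.

We do not know whether uniqueness holds when both conditions fail. High risk aversion produces monetary cycles in other models (Grandmont (1985)). We have also assumed that money is the only outside store of value. Economies with storage or incomplete markets are not covered.

## Appendix

## A Proofs

For Theorem 2(b) we need to let marginal utility depend on own income. We therefore replace $u_i'(c)$ in (2) and (3) by a positive, locally Lipschitz function $\mu_i(c,y_i)$ with three properties:

- its difference quotients in $c$ are bounded above by a negative constant on each compact set;
- it satisfies the Inada conditions uniformly in $y_i$;
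- $\mu_i(y_i,y_i)=u_i'(y_i)$.

The economy itself has $\mu_i=u_i'$. All lemmas and the proof of Theorem 1 apply to weight systems for any such $\mu$ and any dividend in $[0,\bar D+1]$. We write $\mu^i_t=\mu_i(C^i_t,Y^i_t)$. The letters $k$ and $K$ denote positive constants that depend only on primitives and may change from line to line.

By (2), $c$ and $q$ are locally Lipschitz, and homogeneous in $x$ of degrees zero and one. Also, $c_i$ is nonincreasing in $x_j$ for $j\ne i$, and nondecreasing and 1-Lipschitz in $d$. For a semimartingale $S$ and an adapted càdlàg process $H$ of finite variation, we use integration by parts in the form

$$d(HS)=H_-\,dS+S\,dH.\tag{A.1}$$

**Lemma 1** *There is $\chi\in(0,1/2)$ such that $z_i(x,y,d)<0$ whenever $x_i\le2\chi\max_jx_j$. Every weight system has the following properties.*

*(a) If $\delta>0$ and $\tau=\inf\{s>t:X^i_s>(1+\delta)X^i_t\}$, then $v^i_t=E_t\int_t^\tau e^{-\rho(s-t)}\mu^i_sz^i_s\,ds$.*

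*(b) $X^i\ge\chi X^j$ for all $i,j$.*

*(c) $A^i+\int Qz^i\,ds$ is a local martingale, and $M$ is a supermartingale.*

**Proof:** Consumption is at most $\bar c=N\bar y+\bar D+1$. If $z_i\ge0$, then $x_i/x_j\ge\mu_j(\bar c,y_j)/\mu_i(\underline y,y_i)$. Choose $2\chi$ below the minimum of these ratios.

(a) On $\{\tau<\infty\}$, either $X^i$ jumps at $\tau$ or it increases immediately after $\tau$. In both cases (4) and right-continuity give $v^i_\tau=0$. Apply optional sampling to (3).

(b) Take $\delta=1$, so that $\tau>t$. If $X^i_t<\chi X^j_t$, then $X^i\le2\chi X^j$ on $[t,\tau)$. Hence $z^i<0$ there, and (a) gives $v^i_t<0$, a contradiction.

(c) By (3), $e^{-\rho t}v^i_t+\int_0^te^{-\rho s}\mu^i_sz^i_s\,ds$ is a martingale. Apply (A.1) with $H=X^i$ and use (4). Summing over $i$ shows that $M+\int QD\,ds$ is a nonnegative local martingale. Q.E.D.

Call $x\in\mathbb R^N_{++}$ *balanced* if $x_i\ge(\chi/4)x_j$ for all $i,j$. Some agent always consumes at least $\underline y$. So for balanced $x$, equation (2) confines every $c_i$ to a fixed compact subset of $(0,\infty)$, and $c$ is Lipschitz in $(\ln x,y,d)$. In every weight system, therefore, $v$ and $P$ are bounded and

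$$kX^i_t\le e^{\rho t}Q_t\le KX^i_t.\tag{A.2}$$

**Proof of Proposition 1:** (sufficiency) Markets clear by construction, and $C^i$ is affordable by Lemma 1(c). Drop the index $i$, and put $\lambda=1/X$ and $\pi_t=\lambda_tQ_t=e^{-\rho t}u'(C_t)$. Let $C'$ be affordable with wealth $A'$. By (A.1),

$$\lambda_tA'_t+\int_0^t\pi(C'-Y)\,ds+\int_{(0,t]}A'\,d(-\lambda)$$

is a local martingale, and it is bounded below. Hence

$$E\int_0^\infty\pi(C'-Y)\,dt\le\lambda_0A_0=v_0=E\int_0^\infty\pi z\,dt .$$

Concavity gives $U(C')\le U(C)$.

(necessity) Take an equilibrium and an agent with initial wealth $a$. Put $z=C-Y$, $\pi_t=e^{-\rho t}u'(C_t)$ and $\lambda=\pi/Q$. The plan $C$ is bounded, and $U(C)\ge U(Y)>-\infty$.

*Step 1.* Let $b\ge0$ be bounded and progressive with $E\int Qb\,dt\le a$. Then $Y+b$ is affordable, and so is $C+\varepsilon(b-z)$ for $\varepsilon\in(0,1)$. The difference quotients of $u$ increase as $\varepsilon\downarrow0$, so optimality and monotone convergence give $E\int\pi(b-z)\,dt\le0$.

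Take $b=0$. Since $\pi z^+\le Ke^{-\rho t}$, we find that $C>0$ almost everywhere, that $\pi z$ is integrable, and that $E\int\pi z\,dt\ge0$. Next take $b$ of cost $a$, concentrated where $\lambda$ is near its essential supremum. With the convention $0\cdot\infty=0$, this gives

$$a\,\operatorname{ess\,sup}\lambda\le E\int_0^\infty\pi z\,dt.\tag{A.3}$$

*Step 2.* We show that $\lambda$ is nonincreasing. Fix rationals $r>0$ and $0<\alpha<\alpha'$, and an integer $n>r$. Define

$$f_t=\mathbf 1\{t\le r,\ \lambda_t<\alpha,\ C_t\ge1/n,\ Q_t\ge1/n\},\qquad b_t=\mathbf 1\{r<t\le n,\ \lambda_t>\alpha',\ Q_t\le n\}.$$

Let $H_t=\int_0^tf\,ds$, $G_t=E_t\int_t^\infty Qb\,ds$ and $g=Hb-fG/Q$. The trade $g$ buys claims to the stream $b$ at the rate $f$.

By (A.1), $HG+\int Qg\,ds$ is a bounded martingale starting at zero, and $HG\ge0$ vanishes after date $n$. Hence $C+\varepsilon g$ is affordable for small $\varepsilon$, and

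$$I\equiv E\int QHb\,dt=E\int fG\,dt .$$

Optimality gives $0\ge E\int\pi g\,dt\ge(\alpha'-\alpha)I$. So $I=E[H_r\int Qb\,dt]=0$.

Let $n\to\infty$. Almost surely, one of the sets $\{t\le r:\lambda_t<\alpha\}$ and $\{t>r:\lambda_t>\alpha'\}$ is Lebesgue null. This holds for all rational $r,\alpha,\alpha'$. Thus $\lambda$ has an adapted, nonincreasing, right-continuous version, which is positive and finite for $t>0$ and has $\lambda_0=\operatorname{ess\,sup}\lambda$. We use the corresponding version of $C$.

*Step 3.* Put $\lambda^n=\min(\lambda,n)$. By (A.1),

$$\lambda^n_tA_t+\int_0^t\lambda^nQz\,ds+\int_{(0,t]}A\,d(-\lambda^n)$$

is a local martingale. It is bounded below by the integrable variable $-\int_0^\infty\pi|z|\,ds$, so it is a supermartingale. By (A.3), its initial value is at most $E\int_0^\infty\pi z\,ds$. Apply the supermartingale inequality on $[t,\infty)$ and on $[0,t]$, and let $n\to\infty$. For $t>0$ we obtain

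$$\lambda_tA_t\ge E_t\int_t^\infty\pi z\,ds,\qquad E[\lambda_tA_t]+E\int_{(0,t]}A\,d(-\lambda)\le E\int_t^\infty\pi z\,ds .$$

Hence the first inequality is an equality and $\int A\,d\lambda=0$.

With $X^i=1/\lambda^i$, equations (2)–(5) now hold for $t>0$. The proof of Lemma 1(b) applies at these dates and gives (A.2). Since $Q_0>0$, it follows that $X^i_0>0$. The equations extend to $t=0$ by right-continuity. Q.E.D.

**Proof of Proposition 2:** If $P\equiv0$, then $A^i\equiv0$. So $\int Qz^i\,ds$ is a continuous local martingale of finite variation, and $z^i=0$. By Proposition 1, $u_i'(Y^i)/u_j'(Y^j)=X^j/X^i$, which has finite variation.

Conversely, let $\eta^i=\ln(u_1'(Y^1)/u_i'(Y^i))$, and let $T_t$ be the sum of the total variations of the $\eta^i$ on $[0,t]$. Then $X^i=\exp(\eta^i+T)$ is a weight system with $z=0$ and $v=0$. Q.E.D.

For a weight system, define the nonincreasing process $\Lambda_t=\big(\prod_iX^i_t\big)^{-1/N}$.

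**Lemma 2** *Under Assumption 2, there are $k_1,k_2\in(0,1)$ such that, for every weight system, every $t\ge0$ and every $h\in(0,1]$,*

$$E_t\Lambda_{t+h}\le(1-k_2\sqrt h)\Lambda_t\quad\text{on }\{P_t\le k_1h^{3/2}\}.$$

**Proof:** Let $\delta=a\sqrt h$ and $s=t+h-h/n$. The constants $a\in(0,1]$ and $n\ge2$ are chosen below. For $r\ge t$, let $\zeta_r=z(X_t,Y_r,0)$ be the net trades with frozen weights and no dividend.

Put $b=\ln(X^2_t/X^1_t)$. By (2),

$$b=\ln\frac{\mu_1(Y^1_s+\zeta^1_s,Y^1_s)}{\mu_2(Y^2_s+\zeta^2_s,Y^2_s)}.$$

Since $\sum_i\zeta^i_s=0$, this implies $|\eta_s-b|\le K\max_i\zeta^i_s$. By Assumption 2(ii) and $s-t\ge h/2$, there is $k_0>0$, independent of $a$ and $n$, such that the event

$$G=\big\{\max\nolimits_i\zeta^i_s\ge2k_0\sqrt h\big\}\in\mathcal F_s$$

has $\Pr_t(G)\ge\kappa$. Let $\iota$ be the first maximizing index. Define

$$\theta=\inf\{r\ge t:X^i_r\ge e^\delta X^i_t\text{ for some }i\},\qquad\theta'=\inf\{r\ge s:|Y_r-Y_s|\ge\delta\},$$

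and $\tau=\min\{\max(s,\theta),\theta',t+h\}$.

Net trades are Lipschitz and nondecreasing in the dividend. So $z^\iota_r\ge\zeta^\iota_s-K\delta$ for $r\in[s,\tau)$. Choose $a$ with $Ka\le k_0$. Then, on $G$, we have $z^\iota\ge k_0\sqrt h$ throughout $[s,\tau)$.

By Assumption 2(i), $\Pr_s(\theta'\le t+h)\le\nu/(na^2)$. Choose the integer $n$ so that this is at most $1/2$. Then

$$E_t[\mathbf 1_G(\tau-s)]\ge\frac hn\Big(\frac\kappa2-\Pr\nolimits_t(\theta\le t+h)\Big).$$

On $G$, Lemma 1(c) and Fatou's lemma give $M_s\ge A^\iota_s\ge E_s\int_s^\tau Qz^\iota\,dr$. By (A.2), $Q_r\ge kQ_t$ for $r\in[t,t+1]$. Since $M_t\ge E_tM_s$, we obtain

$$P_t\ge kh^{3/2}\Big(\frac\kappa2-\Pr\nolimits_t(\theta\le t+h)\Big).$$

For small $k_1$, the inequality $P_t\le k_1h^{3/2}$ therefore forces $\Pr_t(\theta\le t+h)\ge\kappa/4$. On the event $\{\theta\le t+h\}$,

$$\Lambda_{t+h}\le e^{-\delta/N}\Lambda_t\le\Big(1-\frac{\delta}{2N}\Big)\Lambda_t .$$

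Take $k_2=a\kappa/(8N)$. Q.E.D.

**Proof of Theorem 1:** By Proposition 1, it suffices to prove the bound for weight systems. Fix $t$, and for $r\ge t$ let

$$L_r=\frac{\Lambda_r}{\Lambda_t}\,\mathbf 1\Big\{\sup_{t\le s\le r}M_s\le2M_t\Big\}.$$

This process is nonincreasing and $L_t=1$. The maximal inequality for the nonnegative supermartingale $M$ gives

$$\Pr\nolimits_t(L_r>0\text{ for all }r\ge t)\ge\tfrac12.\tag{A.4}$$

This includes the case $M_t=0$, in which $M$ stays at zero. By (A.2), there is $K_0$ such that $P_r\le K_0P_tL_r$ whenever $r\le t+2$ and $L_r>0$.

Given $h_0\in(0,1]$, set

$$h_j=4^{-j}h_0,\qquad \ell_j=\Big\lceil\frac{j+6}{k_2\sqrt{h_j}}\Big\rceil,\qquad j\ge0 .$$

Then $\sum_j\ell_jh_j\le K\sqrt{h_0}$. Choose $h^*\le1$ so that this sum is at most one for all $h_0\le h^*$. Define $p=k_1(h^*/4)^{3/2}/K_0$, and take any $h_0\in(h^*/4,h^*]$.

We work on the event $\{P_t<p\}$. If $r\le t+2$ and $0<L_r\le8^{-j}$, then $P_r\le k_1h_j^{3/2}$. Lemma 2 yields

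$$E_rL_{r+h_j}\le(1-k_2\sqrt{h_j})L_r\quad\text{on }\{L_r\le8^{-j}\}.\tag{A.5}$$

Let $t_0=t$ and $t_{j+1}=t_j+\ell_jh_j\le t+1$. Since $L$ is nonincreasing, we may apply (A.5) $\ell_j$ times. This gives $E_{t_j}L_{t_{j+1}}\le e^{-j-6}8^{-j}$ on $\{L_{t_j}\le8^{-j}\}$. By Markov's inequality,

$$\Pr\nolimits_t(L_{t_j}>8^{-j}\text{ for some }j)\le\sum_{j\ge0}8e^{-j-6}<\tfrac18.\tag{A.6}$$

Hence $\Pr_t(L_{t+1}=0)\ge7/8$, which contradicts (A.4). So $P_t\ge p$ almost surely for each $t$. Right-continuity extends the bound to all $t$ simultaneously. Q.E.D.

Theorem 1, (A.2) and the supermartingale property of $M$ imply

$$e^{-\rho t}E|X_t|\le KE[M_t]/p\le KM_0.\tag{A.7}$$

On $[0,t]$, the local martingales in Lemma 1(c) are bounded by a multiple of $|X_t|$. They are therefore martingales.

**Proof of Corollary 1:** Since $M+\int QD\,ds$ is a martingale,

$$E\int_0^\infty QD\,dt=M_0-\lim_{t\to\infty}EM_t .$$

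By (A.1) and the same domination, $M_t\exp\big(\int_0^tD/P\,ds\big)$ is also a martingale. Hence $EM_t\ge e^{-\bar d/p}M_0$. Q.E.D.

We turn to Theorem 2. The next three lemmas use the following condition.

**(M)** The difference quotients in $c$ of $(c-y)\sqrt{\mu_i(c,y)}$ are bounded below by a positive constant on each compact set.

Write $\xi_i=\sqrt{x_i}$. The balanced weights correspond to the nonzero points of the closed convex cone

$$\Gamma=\{\xi\in\mathbb R^N_+:\ \xi_i\ge(\sqrt\chi/2)\,\xi_j\text{ for all }i,j\}.$$

On $\Gamma$ define $F_i(\xi,y,d)=qz_i/\xi_i$, with $F(0,y,d)=0$. Write $r=|\xi|$ and $\omega=\xi/r$. Tildes mark the corresponding objects for a second point $\tilde\xi$. By homogeneity,

$$|F(\xi,y,d)-F(\tilde\xi,y,\tilde d)|\le K|\xi-\tilde\xi|+K\tilde r\,|d-\tilde d|.\tag{A.8}$$

**Lemma 3** *Under (M), for nonzero $\xi,\tilde\xi\in\Gamma$,*

$$\big\langle F(\xi,y,d)-F(\tilde\xi,y,d),\,\xi-\tilde\xi\big\rangle\ge k\,r\tilde r\,|\omega-\tilde\omega|^2+k\,d\,|\xi-\tilde\xi|^2 .$$

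**Proof:** Let $g_i=\mu_i(c_i,y_i)^{-1/2}$. By (2), $\xi_i=\sqrt q\,g_i$ and $F_i=\sqrt q\,z_i/g_i$. Since $\sum_iz_i=\sum_i\tilde z_i=d$, the inner product equals

$$d\big(\sqrt q-\sqrt{\tilde q}\big)^2+\sqrt{q\tilde q}\sum_i\Big(\frac{z_i}{g_i}-\frac{\tilde z_i}{\tilde g_i}\Big)(g_i-\tilde g_i).$$

The function $g_i$ is increasing and Lipschitz in $c_i$. By (M), the sum is therefore at least $k|g-\tilde g|^2$. The claim follows from $\sqrt{q\tilde q}\ge kr\tilde r$, from $\omega=g/|g|$, and from

$$|\xi-\tilde\xi|\le K\big|\sqrt q-\sqrt{\tilde q}\big|+\min\big(\sqrt q,\sqrt{\tilde q}\big)|g-\tilde g| .$$

Q.E.D.

Call a weight system *normalized* if $A^i_0=m_i$ for all $i$.

**Lemma 4** *(stability) Assume (M) and Assumption 2. Let $X,\tilde X$ be normalized weight systems for dividends with $|D-\tilde D|\le\varepsilon\le1$. For $T\ge1$ and $0\le S\le T-\sqrt T$,*

$$E\int_0^Se^{-\rho t}|\xi_t-\tilde\xi_t|^2dt\le K(1+S)\big(\varepsilon T+T^{-1/2}\big).$$

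**Proof:** Define $B^i_t=e^{-\rho t}\xi^i_tv^i_t$ and $R=\langle B-\tilde B,\xi-\tilde\xi\rangle$. Define also

$$\alpha(t)=e^{-\rho t}E\big[r_t\tilde r_t|\omega_t-\tilde\omega_t|^2\big],\qquad\beta(t)=e^{-\rho t}E|\xi_t-\tilde\xi_t|^2 .$$

By (A.7), $e^{-\rho t}E[r_t^2+\tilde r_t^2]\le K$, and hence $|ER_t|\le K$.

*Step 1.* Write $F_t=F(\xi_t,Y_t,D_t)$ and $\tilde F_t=F(\tilde\xi_t,Y_t,\tilde D_t)$. By (4), $B^i\,d\xi^i=0$. By (A.1), $B+\int e^{-\rho s}F\,ds$ is a local martingale. Applying (A.1) again shows that

$$R_t+\int_0^te^{-\rho s}\langle F-\tilde F,\xi-\tilde\xi\rangle\,ds+\int_{(0,t]}\big(\langle B,d\tilde\xi\rangle+\langle\tilde B,d\xi\rangle\big)$$

is a local martingale. On $[0,t]$ it is bounded by a multiple of $r_t^2+\tilde r_t^2$, so it is a martingale. The last integral is nonnegative, and

$$R_0=\sum_im_i\big(1/\xi^i_0-1/\tilde\xi^i_0\big)\big(\xi^i_0-\tilde\xi^i_0\big)\le0 .$$

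Lemma 3 and (A.8) now give

$$ER_t+k\int_0^t\alpha\le K\varepsilon t,\qquad\text{and hence}\qquad\int_0^t\alpha\le K(1+\varepsilon t).\tag{A.9}$$

*Step 2.* We bound $R_t$ from below. By symmetry, suppose that $r\ge\tilde r$ at the given date and state. With products of vectors taken coordinatewise,

$$\xi-\tilde\xi=(r-\tilde r)\omega+\tilde r(\omega-\tilde\omega),\qquad\xi v-\tilde\xi\tilde v=(r-\tilde r)\omega v+\tilde r(\omega v-\tilde\omega\tilde v).$$

Theorem 1 gives $\sum_i\omega_i^2v^i=qP/r^2\ge k$. Put $g=|\omega-\tilde\omega|+|v-\tilde v|$. Then

$$e^{\rho t}R_t\ge k(r-\tilde r)^2-K\tilde r(r-\tilde r)g-K\tilde r^2g^2 .$$

Use Young's inequality, the bound $\tilde r^2\le r\tilde r$, and the identity $|\xi-\tilde\xi|^2=(r-\tilde r)^2+r\tilde r|\omega-\tilde\omega|^2$. They yield

$$e^{\rho t}R_t\ge k|\xi-\tilde\xi|^2-Kr\tilde r\big(|\omega-\tilde\omega|^2+|v-\tilde v|^2\big).\tag{A.10}$$

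*Step 3.* The flow $\mu_iz_i$ is Lipschitz in $(\omega,d)$. By (3) and Jensen's inequality, for any $L>0$,

$$|v_t-\tilde v_t|^2\le K\Big(E_t\int_t^{t+L}e^{-\rho(s-t)}|\omega_s-\tilde\omega_s|^2ds+e^{-\rho L}+\varepsilon^2\Big).$$

Multiply by $e^{-\rho t}r_t\tilde r_t$ and take expectations. Since weights are nondecreasing, $r_t\tilde r_t\le r_s\tilde r_s$ for $s\ge t$. Combining the result with (A.9) and (A.10),

$$\beta(t)+\int_0^t\alpha\le K\Big(\varepsilon(1+t)+\alpha(t)+\int_t^{t+L}\alpha+e^{-\rho L}\Big).\tag{A.11}$$

*Step 4.* Take $L=\sqrt T$ and average (A.11) over $t\in[T,2T]$. By (A.9),

$$\int_0^T\alpha\le K\Big(\varepsilon T+\frac{1+\sqrt T}{T}\int_0^{3T}\alpha+e^{-\rho\sqrt T}\Big)\le K\big(\varepsilon T+T^{-1/2}\big).$$

Now integrate (A.11) over $[0,S]$ and use $S+L\le T$. Q.E.D.

**Lemma 5** *Assume (M) and Assumption 2. For each dividend $D\le\bar D$, there is exactly one normalized weight system.*

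**Proof:** Uniqueness follows from Lemma 4 with $\varepsilon=0$ and $T\to\infty$. We prove existence first for the dividend $D+\varepsilon$ with $\varepsilon\in(0,1]$, and then pass to the limit.

*Step 1.* Let $\mathcal H$ be the Hilbert space of progressive $\mathbb R^N$-valued processes with $\|\xi\|^2=E\int_0^\infty e^{-\rho t}|\xi_t|^2dt<\infty$. Let $\mathcal K$ be the closed convex cone of those having a nondecreasing right-continuous version with values in $\Gamma$. Define

$$\varphi(\xi)=-\sum_{i:\,m_i>0}m_i\ln\xi^i_0\ \text{ on }\mathcal K,\qquad\varphi=\infty\ \text{ elsewhere}.$$

On $\mathcal K$, the map $\xi\mapsto\xi^i_0=\operatorname{ess\,inf}\xi^i$ is affine and upper semicontinuous. So $\varphi$ is proper, convex and lower semicontinuous.

Let $F(\xi)$ denote the process $F(\xi_t,Y_t,D_t+\varepsilon)$. By (A.8) and Lemma 3, the squared Lipschitz constant of $\xi\mapsto\xi-sF(\xi)$ on $\mathcal K$ is at most $1-2sk\varepsilon+s^2K$. This is below one for small $s>0$. The proximal map of $s\varphi$ is nonexpansive and takes values in $\mathcal K$. The composition of the two maps therefore has a fixed point $\xi$. It satisfies $\varphi(\xi)<\infty$ and

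$$\langle F(\xi),\xi'-\xi\rangle_{\mathcal H}+\varphi(\xi')-\varphi(\xi)\ge0\quad\text{for all }\xi'\in\mathcal K.\tag{A.12}$$

*Step 2.* In (A.12), take $\xi'^i=\max(\xi^i,\sqrt\chi\max_j\xi^j)$. Then $\varphi(\xi')\le\varphi(\xi)$. By Lemma 1, $F_i<0$ wherever $\xi'^i>\xi^i$. So $\xi'=\xi$, that is, $\xi^i\ge\sqrt\chi\,\xi^j$ for all $i,j$. Since $\varphi(\xi)<\infty$, every $\xi^i_0$ is positive.

The following perturbations of a single coordinate therefore stay in $\mathcal K$ for small $a>0$. They are the ones used by Miao and Zhang (2015) to prove strong duality. Let $B^i_t=E_t\int_t^\infty e^{-\rho s}F_i\,ds$.

- Adding $a\mathbf 1_G\mathbf 1_{[t,\infty)}$, with $t>0$ and $G\in\mathcal F_t$, gives $B^i\ge0$.
- Adding $\pm a$ gives $B^i_0=m_i/\xi^i_0$.
- Multiplying by $1\pm a$ gives $E\int_0^\infty e^{-\rho t}F_i\xi^i\,dt=m_i$.

By Fubini's theorem and optional projection, the last expectation equals $\xi^i_0B^i_0+E\int B^id\xi^i$. Hence $\int B^id\xi^i=0$.

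Next, $B^i+\int e^{-\rho s}F_i\,ds$ is a square-integrable martingale, and $1/\xi^i$ is bounded. By (A.1), $B^i/\xi^i+\int e^{-\rho s}F_i/\xi^i\,ds$ is also a square-integrable martingale. Since $B^i_t\to0$ in $L^1$ and $F_i/\xi^i=\mu^iz^i$, we get $B^i_t/\xi^i_t=e^{-\rho t}v^i_t$. So $X^i=(\xi^i)^2$ is a normalized weight system for $D+\varepsilon$.

*Step 3.* Let $\varepsilon_n\downarrow0$, and let $\xi^{(n)}$ be the corresponding solutions. By Lemma 4, they are Cauchy in $L^2([0,S]\times\Omega)$ for every $S$. Along a subsequence, $\xi^{(n)}_t\to\xi_t$ almost surely and in $L^2$ for almost every $t$. Take the nondecreasing right-continuous version of the limit, and set $X^i=(\xi^i)^2$.

The identity $\sum_iX^{(n)i}_0v^{(n)i}_0=1$ and Lemma 1(b) bound all the weights away from zero. So $X$ is positive and balanced. Define $v$, $Q$ and $A$ from $X$ and $D$ by (3) and (5). Bounded convergence gives $v^{(n)}_t\to v_t$ in probability for every $t$, so $v\ge0$.

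For each $n$, the martingale property noted after (A.7) gives

$$EA^{(n)i}_t+E\int_0^tQ^{(n)}z^{(n)i}\,ds=m_i .$$

For almost every $t$, we may pass to the limit. Applying (A.1) to the limit, whose terms are bounded by a multiple of the integrable variable $|X_t|$, we obtain

$$m_i=EA^i_t+E\int_0^tQz^i\,ds=X^i_0v^i_0+E\int_{(0,t]}e^{-\rho s}v^i_s\,dX^i_s .$$

Monotonicity gives $X^i_0\ge\limsup_nX^{(n)i}_0$, and so $X^i_0v^i_0\ge m_i$. Both $X^i_0v^i_0=m_i$ and (4) follow. Q.E.D.

**Lemma 6** *There is $k_3>0$, depending only on $\mu$, $\rho$, $N$, $\underline y$ and $\bar y$, with the following property. Let $\delta\in(0,1]$ and $D\le\delta$, and let Assumption 2(i) hold with $\nu\le k_3\delta^3$. Then every weight system has $z^i\le3N\delta$ for all $i$.*

**Proof:** Dividends are at most one, so the constants in this proof do not depend on $\bar D$. They do not depend on $\nu$ or $\kappa$ either. Fix $i$ and $t$. For $a\in(0,1]$, let

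$$\tau=\inf\{s>t:X^i_s>(1+a\delta)X^i_t\},\qquad\theta=\inf\{s\ge t:|Y_s-Y_t|\ge a\delta\}.$$

Increases in the other agents' weights lower $z^i$, and changes in the dividend raise it by at most $\delta$. So $z^i_s\le z^i_t+Ka\delta+\delta$ on $[t,\tau\wedge\theta)$. Fix $a$ with $Ka\le1$.

Let $J=E_t\int_t^{\tau\wedge\theta}e^{-\rho(s-t)}ds$, which is positive. On $\{z^i_t\le-3\delta\}$, Lemma 1(a) gives

$$0\le v^i_t\le-k\delta J+KE_t\big[e^{-\rho(\theta-t)}\mathbf 1_{\{\theta<\tau\}}\big].$$

Assumption 2(i), applied at $\tau\wedge\theta\wedge(t+r)$, gives

$$(a\delta)^2\Pr\nolimits_t(\theta<\tau,\ \theta\le t+r)\le\nu E_t\big[(\tau\wedge\theta-t)\wedge r\big].$$

Integrating against $\rho e^{-\rho r}dr$ yields $(a\delta)^2E_t[e^{-\rho(\theta-t)}\mathbf 1_{\{\theta<\tau\}}]\le\nu J$. Hence $k\delta\le K\nu/(a\delta)^2$, which is false when $k_3$ is small.

Thus $z^i_t>-3\delta$ for every $i$. The claim follows from $\sum_iz^i_t\le\delta$. Q.E.D.

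**Proof of Theorem 2:** By Theorem 1, $M_0>0$ in every equilibrium, so we may rescale to $M_0=1$. By Proposition 1, equilibria then correspond to normalized weight systems.

(a) The derivative of $(c-y)\sqrt{u_i'(c)}$ with respect to $c$ is

$$\sqrt{u_i'(c)}\Big(1+\frac{(c-y)u_i''(c)}{2u_i'(c)}\Big)\ge\sqrt{u_i'(c)}\,\min(1,y/c).$$

So (M) holds, and Lemma 5 applies.

(b) Choose $\delta_0\in(0,1]$ such that $-(c-y)u_i''(c)/u_i'(c)\le1$ for all $i$, all $y\in[\underline y,\bar y]$ and all $c\in[y,y+\delta_0]$. Define

$$\hat\mu_i(c,y)=\begin{cases}u_i'(c),&c\le y+\delta_0,\\ u_i'(y+\delta_0)\,(y+\delta_0)/c,&c>y+\delta_0.\end{cases}$$

These functions have the three properties listed at the start of the appendix. They also satisfy $-(c-y)\,\partial_c\ln\hat\mu_i\le1$, which implies (M). By Lemma 5, there is exactly one normalized weight system for $\hat\mu$.

Let $\delta=\delta_0/(3N)$ and $\nu_0=\min(\delta,k_3\delta^3)$, where $k_3$ is valid for both $u'$ and $\hat\mu$. By Lemma 6, every weight system for either specification has $C^i\le Y^i+\delta_0$. The two specifications agree on this region, and (2) has a unique solution. They therefore have the same weight systems. Q.E.D.

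**Proof of Proposition 3:** Proposition 1 and Lemma 1 apply to the sampled economy. Lemma 2 holds with the same constants whenever $t$ and $h/n$ are multiples of $\Delta$. Indeed, $t$ and $s$ are then sampling dates, and the sampled path on $[s,t+h]$ takes only values that the original path takes there.

Let $n\Delta\le h^*$, and choose $J\ge0$ with $h_0=4^Jn\Delta\in(h^*/4,h^*]$. Work on $\{P_t<p\}$. Inequality (A.5) holds at sampling dates for $j\le J$. The estimate (A.6), restricted to these stages, gives $\Pr_t(L_{t_J}\le8^{-J})\ge7/8$, where $t_J\le t+1$.

Apply (A.5) a further $\lfloor1/(n\Delta)\rfloor$ times with step $h_J=n\Delta$. This gives

$$E_t\big[L_{t+2}\mathbf 1\{L_{t_J}\le8^{-J}\}\big]\le\epsilon\equiv\exp\Big(-\frac{k_2}{2\sqrt{n\Delta}}\Big).$$

By (A.4) and Markov's inequality, $0<L_{t+2}\le8\epsilon$ with conditional probability at least $\frac12-\frac18-\frac18=\frac14$. On that event, $P_{t+2}\le8K_0p\,\epsilon$.

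Finally, suppose that $D\ge d$ on $[t+2,t+3]$ for a constant $d$. By Lemma 1(c) and (A.2),

$$M_{t+2}\ge E_{t+2}\int_{t+2}^{t+3}QD\,ds\ge k\,d\,Q_{t+2}.$$

If $kd>8K_0p\,\epsilon$, the event $\{P_t<p\}$ must be null. Q.E.D.
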